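# Learning from Incomplete and Inaccurate Supervision with Unbounded Hardness: Minimax Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study learning from clean observed positives, noisy observed negatives and unlabeled data, where each true positive is mislabeled with an instance-dependent probability called its hardness. The bound of Zhang et al. (KDD 2019) for this problem needs two exact weight functions and hardness bounded away from one, and it is governed by the smallest sample. We allow arbitrary hardness. We assume a bounded loss, a distribution-free Rademacher bound, a known observed class prior, and access to the positive weight only.

We give an explicit rate for every hardness profile and all three sample sizes. With exact weights it is minimax up to universal constants, for a worst-case function class and learners that output a member of it. A learner that does not know the profile attains this rate up to a factor $(1+L/k)^{1/4}$, plus the $L^1$ error of the weight. Here $k$ measures complexity and confidence, and $L$ is at most logarithmic in the sample sizes. At constant confidence, the fourth root is unavoidable for such learners when there are $m$ negative, $m$ unlabeled and at most $\sqrt m$ positive examples.

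## 1 INTRODUCTION

In many tasks few instances carry labels, and the errors in those labels fall on one side. A program with a confirmed bug is buggy, whereas a program that passed review may hide one. Zhang, Zhao, Jiang and Zhou [1] model this with $n_P$ observed positives, $n_N$ noisy negatives and $n_U$ unlabeled instances. Their main result, Theorem 4 of [1], bounds the excess risk of a reweighted empirical minimizer by

$$O\big(1/\sqrt{n_P}+1/\sqrt{n_N}+1/\sqrt{n_U}\big).$$

This bound leaves three difficulties. It requires the hardness to stay uniformly below one, which [1] describes as necessary. It treats two weight functions as exact. It also becomes vacuous when any one sample is small, so it cannot say what each sample contributes.

We divide the instances into bands of similar hardness. The true positives in a band can be recovered from the observed positives, recovered by subtracting noisy negatives from unlabeled data, or ignored. The best choice depends on the unknown *profile*, that is, on the total mass and the positive mass of each band. Under the assumptions listed in the abstract, we prove the following.

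- **An adaptive bound (Theorem 1).** One learner has excess risk $O\big((1+L/k)^{1/4}\Psi_k+\rho\big)$ for every distribution. Here $\Psi_k$ is an explicit function of the profile, $\rho$ is the error of the supplied weight, and $L=0$ whenever $n_P\ge\min(n_N,n_U)$.
- **The minimax rate (Theorem 2).** With exact weights and a known profile, the optimal rate is $\Psi_k$, for every profile and all sample sizes.
- **The price of adaptation (Theorem 3).** For $n_N=n_U=m$, $n_P\le\sqrt m$ and constant confidence, the factor in Theorem 1 has the optimal order.

The lower bounds use a particular class of each VC dimension and concern *proper* learners, which output a member of the class, as in [1]. Our Rademacher assumption is distribution-free, while that of [1] concerns only the three sampling distributions. Under the hypotheses of [1] themselves, Corollary 1 replaces the smallest sample size by the median one.

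Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the learner, and Section 5 proves its optimality.

## 2 RELATED WORK

**Incomplete supervision.** Risk rewriting for positive-unlabeled learning is analyzed in [2, 3]. Sakai et al. [4] combine positive, negative and unlabeled risks, and Hirose et al. [5] find the combination of least variance when unlabeled data are unlimited. These works use clean labels and coefficients that do not depend on the instance. Hsieh et al. [6] allow biased negatives. Mansouri and Ben-David [7] treat biased positives in the realizable case under a uniform weight-ratio bound.

**Inaccurate supervision.** Importance weights for class-conditional noise appear in [8], and instance-dependent weights for positives in [9]. The closest minimax result is by Coudray et al. [10]. They assume one labeled sample of size $n$, known hardness at most $h<1$, and a Bayes classifier in a class of VC dimension $d$. Without a margin condition they obtain the rate $\sqrt{d/(n(1-h))}$. Our rate covers three samples, misspecified classes and arbitrary hardness. They also prove fast rates under a margin condition, which we do not study.

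**Extreme weights and adaptation.** Ma et al. [11] show that discarding large importance weights at the right level is minimax for evaluating one bandit policy. Their rate is a one-sample, scalar analogue of ours, and they measure adaptation by a competitive ratio, as we do. Jin et al. [12] study policy learning without uniform overlap. Matching linear estimators with two-point bounds goes back to Donoho and Liu [13]. Our selection rule is in the spirit of Lepski [14]. The thresholding step and the sparse mixture in Theorem 3 are modeled on the estimation of linear functionals of sparse vectors [15].

## 3 PRELIMINARIES

**Setting.** Let $y,\hat y\in\{\pm1\}$ be the true and observed labels of $x$. True negatives are always observed as negative. The hardness is $h(x)=\Pr[\hat y=-1\mid x,y=+1]\in[0,1]$, and the positive weight is $\sigma=1/(1-h)\in[1,\infty]$. Let $\mu$ be the law of $x$, and put

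$$\mu_+(\cdot)=\Pr[x\in\cdot\,,\,y=+1],\qquad \tilde\mu_+=(1-h)\mu_+,\qquad \tilde\mu_-=\mu-\tilde\mu_+ .$$

The observed prior $\theta=\Pr[\hat y=+1]\in(0,1)$ is known. The learner receives independent i.i.d. samples $\tilde P$, $\tilde N$ and $U$ from $\tilde\mu_+/\theta$, $\tilde\mu_-/(1-\theta)$ and $\mu$. Their sizes $n_P,n_N,n_U$ may be zero. Write

$$\lambda=n_P/\theta,\qquad m=\min(n_N,n_U).$$

For $g\in\mathcal G$, let $\ell_g^\pm(x)=\ell(g(x),\pm1)$ and $R(g)=\mathbb E\,\ell(g(x),y)$, and let $g^*$ minimize $R$ over $\mathcal G$. We write $\mu(f)=\int f\,d\mu$. Suprema are assumed measurable and minima attained. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Assumption 1.** The loss takes values in $[0,1]$. There is a known $\kappa\ge1$ such that, for all $n$, all points $x_1,\dots,x_n$ (repetitions allowed) and independent uniform signs $\zeta_i$,

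$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\zeta_i\ell_g^\pm(x_i)\Big|\le\sqrt{\kappa n}.$$

This holds with $\kappa=O(d)$ for the zero-one loss and VC dimension $d$. It holds with $\kappa=O(1+L_\ell^2C_{\mathcal G}^2)$ for a bounded $L_\ell$-Lipschitz loss when the empirical Rademacher complexity of $\mathcal G$ is always at most $C_{\mathcal G}/\sqrt n$. For a failure probability $\delta\in(0,1)$, put

$$k=\kappa+\ln(12/\delta).$$

**The supplied weight.** The learner is given a function $w:\mathcal X\to[1,\infty]$, fixed independently of the samples, which estimates $\sigma$. Its error is

$$\rho=\int_{\{w<\infty\}}|w(1-h)-1|\,d\mu_+ ,$$

so $\rho=0$ when $w=\sigma$. The second weight of [1], $\Pr[y=-1\mid x,\hat y=-1]$, is not supplied. Together with $\sigma$, it would reveal $\Pr[y=+1\mid x]$ wherever $h(x)>0$.

**Definition 1 (Profile and rate).** The bands are $A_j=\{2^j\le w<2^{j+1}\}$ for $j\ge0$, and $A_\infty=\{w=\infty\}$. The profile consists of $p_j=\mu_+(A_j)$ and $q_j=\mu(A_j)$. With $0/0=0$ and $J_\infty=0$, put

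$$J_j=2^{-j}\lambda+4^{-j}m\,\frac{p_j}{q_j},\qquad B(\tau)=\sum_{0\le j\le\infty}\frac{p_j}{1+\tau J_j}.$$

For $a>0$, let $\varepsilon_a$ be the unique positive solution of $\varepsilon=B(\varepsilon/a)$, and define

$$\Psi_a=\varepsilon_a+\min\Big\{1,\sqrt{a/(n_N+n_U)}\Big\}.$$

The function $B$ is continuous and nonincreasing, and $B(\tau/t)\le tB(\tau)$ for $t\ge1$. Hence, for $t\ge1$,

$$p_\infty\le\varepsilon_a\le\varepsilon_{ta}\le\sqrt t\,\varepsilon_a,\qquad \varepsilon_a^2\le a\sum_{j:\,p_j>0}p_j/J_j. \tag{1}$$

**Concentration.** For i.i.d. $x_1,\dots,x_n$, write $\mathbb G(\phi)=\sum_i\phi(x_i)-n\mathbb E\phi$. We use Talagrand's inequality [16] in the following form. Suppose every $\phi$ in a class satisfies $|\phi|\le b$ and $n\mathbb E\phi^2\le V$. Then, with probability at least $1-e^{-t}$,

$$\sup_\phi|\mathbb G(\phi)|\le C\Big(\mathbb E\sup_\phi|\mathbb G(\phi)|+\sqrt{tV}+tb\Big). \tag{2}$$

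## 4 LEARNING BY ROUTING HARDNESS BANDS

### 4.1 Rewriting the Risk Band by Band

Let $\nu=w\tilde\mu_+$ on $\{w<\infty\}$, and write $\nu_j=\nu(A_j)$. This measure approximates $\mu_+$, and $\sum_{j<\infty}|\nu_j-p_j|\le\rho$. Define

$$(R_0(g),F_g)=\begin{cases}\big(\mu(\ell_g^-),\ \ell_g^+-\ell_g^-\big)&\text{if }n_U\ge n_N,\\[2pt] \big(\tilde\mu_-(\ell_g^-),\ \ell_g^+-(1-1/w)\ell_g^-\big)&\text{otherwise.}\end{cases}$$

In both cases $|F_g|\le1$. Let $\hat R_0$ be the unbiased sample estimate of $R_0$, computed from $U$ or $\tilde N$ respectively.

**LEMMA 1.** *For every $g$, $|R(g)-R_0(g)-\nu(F_g)|\le\rho+2p_\infty$.*

PROOF. We have $R(g)=\mu(\ell_g^-)+\mu_+(\ell_g^+-\ell_g^-)$. Replacing $\mu_+$ by $\nu$ costs at most $\rho+p_\infty$. In the second case, also use $\mu=\tilde\mu_-+\tilde\mu_+$ and $|\tilde\mu_+(\ell_g^-)-\nu(\ell_g^-/w)|\le p_\infty$. □

**Two routes.** Each finite band has two unbiased estimates of $\nu(f\mathbf 1_{A_j})$:

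$$\hat\nu_j^{P}(f)=\frac1\lambda\sum_{x\in\tilde P\cap A_j}w(x)f(x),$$

$$\hat\nu_j^{NU}(f)=\frac1{|U|}\sum_{x\in U\cap A_j}w(x)f(x)-\frac{1-\theta}{|\tilde N|}\sum_{x\in\tilde N\cap A_j}w(x)f(x).$$

The second may be computed from any fixed parts of $U$ and $\tilde N$ of size at least $m/3$. Put $u_j=2^j/\lambda$, with $u_j=\infty$ if $\lambda=0$. For each sample involved, the coefficients multiplying $f(x)$ obey these bounds:

| Route | Largest absolute coefficient | Expected sum of squared coefficients |
|---|---|---|
| P | $2u_j$ | $2u_j\nu_j$ |
| NU | $6\cdot2^j/m$ | $12\cdot4^jq_j/m$ |

**Definition 2 (Routed risk).** A *routing* assigns finitely many finite bands to route P or NU and drops the others. Let $\hat\nu$ be the sum of the assigned estimates. The routed risk is $\hat R_0(g)+\hat\nu(F_g)$.

The next lemma controls a whole nested family of weighted sums. Its first step is the classical argument that equal-norm type 2 implies type 2 [17]. Its last step is a rescaling of Hájek–Rényi type. Let $\mathcal F=\{1\}\cup\{\ell_g^-,F_g:g\in\mathcal G\}$.

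**LEMMA 2.** *Suppose Assumption 1 holds. Fix $a:\mathcal X\to\mathbb R$, $T:\mathcal X\to(0,\infty]$ and $\tau_*>0$, and put $\bar T=\max(T,\tau_*)$. Suppose $|a|/\bar T\le b$ and $n\mathbb E(a/\bar T)^2\le V$. Then, with probability at least $1-e^{-k}$, for all $f\in\mathcal F$ and all $\tau\in[0,\infty)$,*

$$|\mathbb G(af\mathbf 1_{T\le\tau})|\le C\max(\tau,\tau_*)\big(\sqrt{kV}+kb\big).$$

PROOF. Fix points $x_i$ and reals $a_i$, not all zero. Let $\bar a^2=n^{-1}\sum_i a_i^2$ and $r_i=\lceil a_i^2/\bar a^2\rceil$, so that $\sum_ir_i\le2n$. Let $S_i$ be independent sums of $r_i$ uniform signs. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{r_i/2}\ge|a_i|/(\sqrt2\,\bar a)$. Apply the contraction principle [18], Jensen's inequality, and Assumption 1 with $x_i$ repeated $r_i$ times:

$$\mathbb E\sup_g\Big|\sum_i\zeta_ia_i\ell_g^\pm(x_i)\Big|\le\sqrt2\,\bar a\ \mathbb E\sup_g\Big|\sum_iS_i\ell_g^\pm(x_i)\Big|\le2\sqrt{\kappa\textstyle\sum_ia_i^2}.$$

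Splitting $F_g$ into its two terms extends this bound to $\mathcal F$, with a larger constant.

Now order the points by $T$. By Lévy's inequality [18], taking a further maximum over initial segments at most doubles the expectation. Symmetrization and (2) therefore give, with probability at least $1-e^{-k}$,

$$\sup_{f,\tau}\big|\mathbb G\big((a/\bar T)f\mathbf 1_{T\le\tau}\big)\big|\le C\big(\sqrt{kV}+kb\big).$$

Finally,

$$\bar T\mathbf 1_{T\le\tau}=\int_0^{\max(\tau,\tau_*)}\mathbf 1_{\bar T>s,\ T\le\tau}\,ds .$$

The integrand equals $\mathbf 1_{T\le\tau}$ for $s<\tau_*$, and $\mathbf 1_{T\le\tau}-\mathbf 1_{T\le s}$ otherwise. Integrating the previous bound proves the claim. □

Taking $T\equiv\tau_*=1$ gives the bound $C(\sqrt{kV}+kb)$ for a single weighted sum. Apply this to $\hat R_0$ and use Lemma 1. Outside an event of probability $e^{-k}$, the minimizer $\hat g$ of any routed risk, even a data-dependent one, satisfies

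$$R(\hat g)-R(g^*)\le2\sup_g|\hat\nu(F_g)-\nu(F_g)|+2\rho+4p_\infty+C\min\Big\{1,\sqrt{\tfrac{k}{n_N+n_U}}\Big\}. \tag{3}$$

When $k>\max(n_N,n_U)$, this is trivial because the excess risk is at most one.

### 4.2 Estimating the Routing from a Pilot Sample

Let $L$ be the least nonnegative integer such that $2^L\ge m/(1+\lambda)$ or $2^L>\sup w$. Put

$$K=k+\sqrt{kL}.$$

Only the bands $j<L$ will be allowed to use route NU. If $L\ge1$, then $m\ge2$, and we set aside $\lfloor m/2\rfloor$ points from each of $\tilde N$ and $U$ as a pilot.

For $j<L$, let $\hat a_j$ be the positive part of $\hat\nu_j^{NU}(1)$ computed on the pilot. Let $\hat q_j$ be the frequency of $A_j$ in the unlabeled pilot. Define

$$\hat W_j=\frac{4^j}{m}\Big(\hat q_j+\frac{12K}m\Big),\qquad W_j=\frac{4^j}{m}\Big(q_j+\frac{12K}m\Big),\qquad Z_j=\frac{|\hat a_j-\nu_j|}{\sqrt{W_j}}.$$

Route NU on band $j$ then has coefficients at most $2\sqrt{W_j/K}$. Their expected sum of squares is at most $12W_j$ per sample.

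**LEMMA 3.** *Let $I\subseteq\{0,\dots,L-1\}$ be fixed. Each of the following holds with probability at least $1-2e^{-k}$:*

*(a) $W_j/2\le\hat W_j\le2W_j$ for all $j<L$;*

*(b) $\sum_{j\in I}Z_j^2\le C(|I|+K)$.*

PROOF. Bernstein's inequality gives $|\hat q_j-q_j|\le q_j/2+6K/m$, except with probability $2e^{-K}$. Since $Le^{-K}\le e^{-k}$, part (a) follows.

For (b), taking the positive part only decreases $Z_j$, so we may omit it. The vector of normalized errors on $I$ is then a sum of two centered vectors, one from each pilot sample. The Euclidean norm of each is a supremum over unit directions. Every point lies in one band, so (2) applies with $b=2/\sqrt K$ and $V=12$. The expected norm is at most $\sqrt{12|I|}$. Taking $t=k\le K$ proves (b). □

**A path of routings.** For $j<L$, let $t_j$ be the unique positive solution of

$$t^2+\hat a_j\min(t,u_j)=\hat W_j. \tag{4}$$

Put $t_j=\infty$ for $j\ge L$. At scale $\tau\in[0,1]$, band $j$

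- uses route NU if $t_j\le\tau$;
- uses route P if $u_j\le\tau<t_j$;
- is dropped otherwise.

Let $\hat\nu_\tau$ be the resulting estimate, computed without the pilot. The routing changes at finitely many scales.

The term $t^2$ in (4) admits bands of small variance even when no positives have been detected in them. This is what allows $\sqrt{kL}$ in $K$, where a union bound over all routings would require $L$.

### 4.3 Excess Risk of the Adaptive Learner

The learner selects the scale that recovers the most positive mass after a linear penalty:

$$\hat\tau\in\arg\max_{\tau\in[0,1]}\big\{\hat\nu_\tau(1)-2C_0K\tau\big\},\qquad \hat g\in\arg\min_{g\in\mathcal G}\big\{\hat R_0(g)+\hat\nu_{\hat\tau}(F_g)\big\}.$$

Here $C_0$ is the universal constant in (9) below.

**THEOREM 1 (EXCESS RISK WITH ARBITRARY HARDNESS).** *Suppose Assumption 1 holds. For every distribution, every supplied weight $w$ and all sample sizes, with probability at least $1-\delta$,*

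$$R(\hat g)-R(g^*)\le C\Big(\varepsilon_K+\rho+\min\Big\{1,\sqrt{\tfrac{k}{n_N+n_U}}\Big\}\Big).$$

*In particular, $R(\hat g)-R(g^*)\le C\big((1+L/k)^{1/4}\Psi_k+\rho\big)$.*

PROOF. The second bound follows from the first and (1). For the first, we may assume $\varepsilon_K+\rho\le1$. Put $\tau_*=(\varepsilon_K+\rho)/K$, so that $\tau_*\le1$ and $B(\tau_*)\le K\tau_*$. For finite $j$, define

$$c_j=\frac{\nu_j\min(\tau_*,u_j)}{\tau_*^2},\qquad z_j=\begin{cases}W_j/\tau_*^2,&j<L,\\ \infty,&j\ge L.\end{cases}$$

*Step 1: the ideal cost.* We show that

$$\sum_j\min(c_j,z_j)\le21K. \tag{5}$$

Let $c_j'$ be $c_j$ with $p_j$ in place of $\nu_j$. Then $\sum_j|c_j-c_j'|\le\rho/\tau_*\le K$. The numbers $\beta_j=p_j/(\tau_*(1+\tau_*J_j))$ also sum to at most $K$.

Suppose first that $\tau_*4^{-j}mp_j/q_j\le1+\tau_*/u_j$. Then $1+\tau_*J_j\le4\max(1,\tau_*/u_j)$, so $c_j'\le4\beta_j$. This case includes every $j\ge L$, because such a band is either empty or has $2^{-j}m\le1+\lambda$.

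For the remaining bands, $1+\tau_*J_j<2\tau_*4^{-j}mp_j/q_j$ and $1\le4^j<\tau_*m$. Hence

$$z_j\le2\beta_j+12K\,4^j/(\tau_*m)^2 .$$

The last terms are geometric in $j$ and sum to at most $16K/(\tau_*m)\le16K$. This proves (5).

*Step 2: the cost of the pilot's decisions.* The set $I=\{j<L:1/2\le z_j\le c_j\}$ is deterministic, and $|I|\le42K$ by (5). By Lemma 3, except with probability $6e^{-k}$, statement (a) of that lemma holds and

$$\sum_{j<L}Z_j^2\le C(L+K),\qquad\sum_{j\in I}Z_j^2\le CK.$$

Condition on a pilot with these properties.

For $j<L$, put $\bar t_j=\max(t_j,\tau_*)$ and $v_j=W_j/\bar t_j^{\,2}$. Equation (4) gives

$$W_j/2\le\bar t_j^{\,2}+\nu_j\min(\bar t_j,u_j)+Z_j\sqrt{W_j}\,\bar t_j .$$

Divide by $\bar t_j^{\,2}$. Since $\min(t,u_j)/t^2$ decreases in $t$, we get $v_j/2\le1+c_j+Z_j\sqrt{v_j}$. Thus $v_j\le4(1+c_j+Z_j^2)$. Also $v_j\le z_j$, so (5) yields

$$\sum_{j<L}v_j\le C(L+K). \tag{6}$$

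Next consider a band with $t_j>\min(\tau_*,u_j)$. If $c_j\le4z_j$, then $c_j\le4\min(c_j,z_j)$. If $c_j>4z_j$, then $j<L$, and (4) gives

$$\hat a_j\min(\tau_*,u_j)\le2W_j<\tfrac12\nu_j\min(\tau_*,u_j).$$

In this case $\nu_j\le2Z_j\sqrt{W_j}$, so

$$c_j\le\nu_j/\tau_*\le2Z_j\sqrt{z_j}\le\min(c_j,z_j)+Z_j^2 .$$

Summing over the bands that can ever use route P gives

$$\sum_{j:\,u_j<t_j}c_j\le C(L+K). \tag{7}$$

Let $M(\tau)$ be the $\nu$-mass of the bands dropped at scale $\tau$. A band dropped at $\tau_*$ has $t_j,u_j>\tau_*$, so the preceding bounds on $c_j$ apply and $\nu_j=\tau_*c_j$. If $j<L$, then (4) also gives $\tau_*^2<\hat W_j\le2W_j$, so $z_j>1/2$. Every dropped band with $c_j>4z_j$ therefore lies in $I$. Consequently,

$$M(\tau_*)\le CK\tau_* . \tag{8}$$

*Step 3: uniform control along the path.* Let $\nu_\tau$ be $\nu$ restricted to the bands kept at scale $\tau$. Given the pilot, $\hat\nu_\tau-\nu_\tau$ is a signed sum of four processes of the form in Lemma 2.

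Two come from the remaining parts of $U$ and $\tilde N$, with $T=t_j$ on $A_j$ for $j<L$. By (6), they have $V\le C(L+K)$ and $b\le C\sqrt{(L+K)/K}$.

The other two come from $\tilde P$ and are supported on the bands with $u_j<t_j$. One adds band $j$ at $T=u_j$, and the other removes it at $T=t_j$. Both have $b\le2$. Since $u_j\nu_j/\max(u_j,\tau_*)^2\le c_j$, both have $V\le C(L+K)$ by (7).

Now $k(L+K)\le2K^2$ and $k\le K$, so $\sqrt{kV}+kb\le CK$ in all four cases. Except with probability $4e^{-k}$,

$$|\hat\nu_\tau(f)-\nu_\tau(f)|\le C_0K\max(\tau,\tau_*)\qquad\text{for all }f\in\mathcal F,\ \tau\in[0,1]. \tag{9}$$

Nothing so far depends on the selection rule, so $C_0$ is universal.

*Step 4: selection.* We have $\nu_\tau(1)=\nu(1)-M(\tau)$. Compare $\hat\tau$ with $\tau_*$ in the selection criterion, and apply (9) with $f=1$. This gives

$$M(\hat\tau)+C_0K\hat\tau\le M(\tau_*)+4C_0K\tau_* .$$

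By (8) and (9),

$$\sup_g|\hat\nu_{\hat\tau}(F_g)-\nu(F_g)|\le M(\hat\tau)+C_0K(\hat\tau+\tau_*)\le C(\varepsilon_K+\rho).$$

Insert this in (3) and use $p_\infty\le\varepsilon_K$. The total failure probability is at most $11e^{-k}\le\delta$. □

**Remark 1.** For $w=\sigma$, inequality (1) gives

$$\varepsilon_k^2\le k\min\Big\{\frac{\theta\,\mu_+(\sigma)}{n_P},\ \frac{\mu(\sigma^2)}{m}\Big\}.$$

If all three samples have size $n$, then $L=0$. A finite mean $\mu_+(\sigma)$ then suffices for the rate $n^{-1/2}$, so no uniform hardness bound is needed. If $h(x)\le h<1$, the first term is at most $k\theta/((1-h)n_P)$, and $L\le1+\log_2\frac1{1-h}$.

**Remark 2.** The linear dependence on $\rho$ is necessary. On a one-point space, take $w=2$, $\Pr[y=+1]=(1\pm t)/2$ and $1-h=1/(2(1\pm t))$, with $0<t\le1/2$. The two models produce identical data, and both have $\rho=t/2$. Their optimal labels are opposite, and the wrong label has excess zero-one risk $2\rho$.

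**COROLLARY 1 (UNDER THE HYPOTHESES OF [1]).** *Suppose the loss lies in $[0,1]$, $w=\sigma$ and $h(x)\le h<1$. Suppose the inequality in Assumption 1 holds only in expectation over each of the three samples. Let $n_{\rm med}\ge1$ be the median of $n_P,n_N,n_U$. Send every band through route P if $n_P\ge m$, and through route NU otherwise. Then, with probability at least $1-\delta$, the routed risk minimizer has excess risk at most $C(1-h)^{-1}\sqrt{k/n_{\rm med}}$.*

PROOF. We may assume $k\le n_{\rm med}$. Every sample that is used, including the one for $\hat R_0$, has some size $n\ge n_{\rm med}$. Its coefficients are at most $b=1/((1-h)n)$. Symmetrization and contraction bound its expected uniform deviation by $Cb\sqrt{\kappa n}$. Apply (2) with $V=nb^2$, and then Lemma 1. □

## 5 OPTIMALITY

In this section we ask whether $\Psi_k$ can be improved when the profile is known, and whether the fourth root can be avoided when it is unknown. Throughout, $w=\sigma$.

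Both lower bounds use the points $x=(i,s,j)$, where $i\in\{1,\dots,d\}$, $s=\pm1$ and $j\in\{0,1,\dots,\infty\}$. Set $1-h(x)=2^{-j}$ and

$$\mathcal G_d=\{g_\omega(i,s,j)=s\,\omega_i:\ \omega\in\{\pm1\}^d\}.$$

The loss is the zero-one loss, which agrees with the Lipschitz ramp loss on outputs $\pm1$. The class has VC dimension $d$ and satisfies Assumption 1 with $\kappa=d$. Learners may be randomized.

### 5.1 The Minimax Rate for Every Profile

Fix numbers $0\le p_j\le q_j$ with $\sum_jq_j=1$ and $\bar\theta=\sum_j2^{-j}p_j>0$. Let $\mathcal M(p,q)$ consist of the distributions with $\mu(A_j)=q_j$ and $\mu_+(A_j)\le p_j$ for all $j$. In this subsection, $J_j$ and $\Psi_k$ are computed from $(p,q)$ with $\lambda=n_P/\bar\theta$.

**THEOREM 2 (MINIMAX RATE).** *For every such $(p,q)$ and all sample sizes, the following hold.*

*(i) Under Assumption 1, a proper learner that knows $(p,q)$ has excess risk at most $C\Psi_k$ with probability at least $1-\delta$, on every member of $\mathcal M(p,q)$.*

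*(ii) Let $\mathcal G=\mathcal G_d$, $\kappa=d$ and $\delta<1/16$. Every proper learner has excess risk at least $c\Psi_k$ with probability greater than $\delta$, on some member of $\mathcal M(p,q)$. If $p=q$, this holds for learners that output arbitrary classifiers.*

PROOF. (i) Put $\tau=\varepsilon_k/k$. Drop band $j$ if $\tau J_j\le1$. Otherwise use route P if $2^{-j}\lambda\ge J_j/2$, and route NU if not. The dropped mass is at most $2B(\tau)=2\varepsilon_k$.

A kept band satisfies $1/J_j\le\min\{\tau,\,2\tau/(1+\tau J_j)\}$. On route P, we have $2^j\theta/n_P\le2/J_j$, because $\theta\le\bar\theta$. On route NU, we have $4^jq_j/m\le2p_j/J_j$ and $2^j/m\le2/J_j$.

The table in Section 4.1 now gives $b\le C\tau$ and $V\le C\tau\varepsilon_k$ for each sample. By Lemma 2, the deviation is at most $C(\sqrt{k\tau\varepsilon_k}+k\tau)\le C\varepsilon_k$. Conclude with (3).

(ii) Choose $0\le\alpha_j\le p_j/8$ and $0\le\beta_j\le q_j/8$. For $\xi\in\{\pm1\}^d$, give the point $(i,s,j)$ positive and negative masses

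$$\frac{p_j/2+s\xi_i\alpha_j}{2d}\qquad\text{and}\qquad\frac{q_j-p_j/2-s\xi_i\beta_j}{2d}.$$

These distributions belong to $\mathcal M(p,q)$, and all have $\theta=\bar\theta/2\le1/2$. For any classifier $f$,

$$R(f)-R(g_\xi)=\frac1{2d}\sum_{i,s,j}\mathbf 1[f(i,s,j)\ne s\xi_i]\,\big(s\xi_i(p_j-q_j)+\alpha_j+\beta_j\big).$$

The terms in $p_j-q_j$ cancel if $f\in\mathcal G_d$, and vanish if $p=q$. The excess risk is then $\Sigma=\sum_j(\alpha_j+\beta_j)$ times a weighted fraction of mistakes against $g_\xi$.

Each sampling law has the form $(a_j+s\xi_ib_j)/(2d)$ with $|b_j|\le a_j/2$. Flipping one $\xi_i$ gives a $\chi^2$ divergence of at most $(8/d)\sum_jb_j^2/a_j$ per observation. The Kullback–Leibler divergence of the full data is therefore at most $8\mathcal I/d$, where

$$\mathcal I=\sum_j\Big[\frac{4\lambda2^{-j}\alpha_j^2}{p_j}+\frac{n_U(\alpha_j-\beta_j)^2}{q_j}+\frac{4n_N\big((1-2^{-j})\alpha_j-\beta_j\big)^2}{q_j}\Big].$$

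Flipping all coordinates gives divergence at most $8\mathcal I$.

For $a>0$, consider two choices of perturbation.

- Take $\alpha_j=p_j/(8(1+\varepsilon_aJ_j/a))$. Take $\beta_j=\alpha_j$ if $n_N\le n_U$, and $\beta_j=(1-2^{-j})\alpha_j$ otherwise. This cancels the contribution of the larger of $\tilde N$ and $U$. Hence $\mathcal I\le4\sum_j\alpha_j^2J_j/p_j\le a/16$ and $\Sigma\ge\varepsilon_a/8$.
- Take $\alpha_j=0$ and $\beta_j=(q_j/8)\min\{1,\sqrt{a/(n_N+n_U)}\}$. Again $\mathcal I\le a/16$.

One of these choices has $\Sigma\ge\Psi_a/16$.

First take $a=d$. By Pinsker's inequality, neighboring values of $\xi$ give total variation at most $1/2$. Under uniform $\xi$, each prediction is thus wrong with probability at least $1/4$. The excess risk lies in $[0,\Sigma]$ and has mean at least $\Sigma/4$. So for some $\xi$ it is at least $\Sigma/8$ with probability at least $1/7$.

Next take $a=\ln(1/\delta)$. The excess risks of any output under $\xi$ and $-\xi$ sum to $\Sigma$. By the Bretagnolle–Huber inequality [19], the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Under one of the two distributions, the excess risk is therefore at least $\Sigma/2$ with probability at least $\frac14e^{-a/2}>\delta$.

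Use the larger value of $a$. Since $k\le3a$, inequality (1) finishes the proof. □

**Remark 3.** Fix $k$ and let $p_j=q_j\asymp2^{-\alpha j}$, with $p_\infty=0$. With three samples of size $n$, summing the series for $B$ gives

$$\Psi_k\asymp\begin{cases}n^{-\alpha/(1+\alpha)},&0<\alpha<1,\\ \sqrt{(\log n)/n},&\alpha=1,\\ n^{-1/2},&\alpha>1.\end{cases}$$

With unequal samples, the route must depend on the band. For $\alpha=3/2$, $n_P=n$ and $n_N=n_U\asymp n^{7/6}$, the rate is $n^{-13/24}$. It is attained by using route NU for $2^j\lesssim n^{1/6}$ and route P on the harder kept bands. Either route alone gives $n^{-1/2}$.

### 5.2 The Price of an Unknown Profile

**THEOREM 3 (PRICE OF ADAPTATION).** *Let $n_N=n_U=m\ge16^d$ and $n_P\le\sqrt m$. For every proper learner for $\mathcal G_d$, there is a distribution with $\theta=1/4$ on which, with probability at least $1/5$,*

$$R(\hat g)-R(g^*)\ge c\Big(\frac{\log_2m}{d}\Big)^{1/4}\Psi_d .$$

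*Here $\Psi_d$ is computed from the profile of that distribution.*

PROOF. Put $r=\lfloor\sqrt{\log_2m/(4d)}\rfloor\ge1$ and $a=1/(40\sqrt m)$. Divide the bands $1,\dots,dr^2$ into $dr$ groups of size $r$, and assign $r$ groups to each coordinate $i$.

*Construction.* Set $\mu(i,s,j)=4^{-j}/2$ when band $j$ is assigned to $i$. Spread the remaining mass, which is at least $2/3$, uniformly over band $0$.

Draw $\xi$ uniformly. Form $S$ by choosing one band uniformly and independently from each group. For each $j\in S$ assigned to $i$, put positive mass $a$ at $(i,\xi_i,j)$. This is possible because $4^{-j}\ge m^{-1/2}$. Spread positive mass $1/4-a\sum_{j\in S}2^{-j}$ uniformly over band $0$. All other mass is negative.

Then $\theta=1/4$, the law of $U$ does not depend on $(\xi,S)$, and

$$R(g_\omega)-R(g_\xi)=2ra\,|\{i:\omega_i\ne\xi_i\}|. \tag{10}$$

*Testing one coordinate.* Fix $i$ and condition on the parameters of the other coordinates. Let $S_i$ be the part of $S$ assigned to $i$. Define a reference distribution by removing the positive mass placed on $S_i$ and adjusting band $0$ to keep $\theta=1/4$. It depends on neither $\xi_i$ nor $S_i$.

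The measure $\tilde\mu_+$ exceeds its reference value by $a2^{-j}$ at $(i,\xi_i,j)$ for each $j\in S_i$. It falls short by at most $a$ in total, uniformly over band $0$. Replacing the law of the whole sample $\tilde P$ by its reference law thus costs at most $4an_P\le0.1$ in total variation.

Fix $\xi_i$. Let $Q_{S_i}$ and $Q_0$ be the actual and reference laws of one noisy negative. The reference measure $\tilde\mu_-$ is uniform on band $0$, with mass at least $5/12$. For two choices $S_i,S_i'$,

$$\sum_x\frac{Q_{S_i}(x)Q_{S_i'}(x)}{Q_0(x)}\le1+\frac43a^2\Big(\frac{12}5+2|S_i\cap S_i'|\Big)\le1+4a^2\big(1+|S_i\cap S_i'|\big).$$

For independent choices, $|S_i\cap S_i'|$ is binomial with parameters $r$ and $1/r$. Since $4ma^2=1/400$,

$$1+\chi^2\big(\mathbb E_{S_i}Q_{S_i}^{\otimes m}\,\big\|\,Q_0^{\otimes m}\big)\le\mathbb E\,e^{(1+|S_i\cap S_i'|)/400}\le\exp\big(\tfrac1{400}+e^{1/400}-1\big)\le1.01 .$$

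The corresponding total variation is at most $0.05$. For either value of $\xi_i$, the data law averaged over $S_i$ is therefore within $0.15$ of the reference. Any learner misidentifies $\xi_i$ with probability at least $1/3$.

*Conclusion.* By (10), the excess risk lies in $[0,2rad]$ and has mean at least $2rad/3$. For some $(\xi,S)$, it is at least $rad/3$ with probability at least $1/5$.

Only band $0$ and the $dr$ bands of $S$ contain positives. Each has $p_j/J_j\le4^jq_j/m\le1/m$. By (1),

$$\Psi_d\le\sqrt{d(1+dr)/m}+\sqrt{d/(2m)}\le3d\sqrt{r/m}.$$

The ratio of $rad/3$ to $\Psi_d$ is at least $\sqrt r/360$, which proves the claim. □

**Remark 4.** At constant confidence, $k\asymp d$ for $\mathcal G_d$, and $L\le\lceil\log_2m\rceil$. For $n_N=n_U=m$ and $n_P\le\sqrt m$, Theorems 1 and 3 show that the best worst-case ratio of excess risk to $\Psi_d$ among proper learners has order

$$\Big(1+\frac{\log m}{d}\Big)^{1/4}.$$

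For $m<16^d$ this order is constant, and the lower bound follows from the construction in Theorem 2. In this regime of sample sizes, adaptation costs only a constant exactly when $d\gtrsim\log m$.

## 6 CONCLUSION

We studied incomplete and one-sided inaccurate supervision without a uniform hardness bound, given the observed class prior and an estimate of the positive weight. For bounded losses with a distribution-free Rademacher bound, routing the hardness bands among the three samples attains an explicit rate. With exact weights, this rate is minimax for proper learning of a worst-case class. Not knowing the profile costs at most a fourth root of a logarithm, and this cost is necessary when positives are scarce.

The guarantees are statistical, and minimizing the routed risk may be computationally hard. The exact price of adaptation for the remaining sample sizes, improper learning when $p\ne q$, and fast rates under margin conditions remain open.
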